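# The Perceptronic Norm and the Limits of Efficient Online Matrix Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract**

The perceptronic complexity is the latest in a sequence of complexity measures for online matrix completion, each smaller than the one before. We ask where this sequence ends, and answer the question for regret bounds. We extend the perceptronic complexity to a norm $\nu$ on real $m\times n$ matrices and give a polynomial-time algorithm whose regret against every bounded matrix $Z$ is $\mathcal O((1+\nu(Z))\sqrt T\ln\ln(m+n))$. This can be polynomially smaller than the bounds given by $(\beta,\tau)$-decomposability. We then show that $\nu$ is optimal matrix by matrix. Fix any $Z$ and duplicate its rows and columns. Under a standard hypothesis on random constraint satisfaction, no polynomial-time learner improves on $\nu\sqrt T$ by even a constant factor, even when it knows the resulting matrix up to the order and signs of its rows and columns.

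**Keywords:** Online Learning, Matrix Completion, Computational Lower Bounds

## 1. Introduction and Related Work

In online matrix prediction we predict one entry of a matrix on each trial, and compete with a comparison matrix chosen in hindsight. Guarantees are stated through some measure of the complexity of that matrix. For binary matrices, Herbster et al. (2016) used the margin complexity. The decomposability of Hazan et al. (2012) gives a smaller bound. Pasteris (2023) obtained a bound that can be polynomially smaller again, using the perceptronic complexity: the total Novikoff bound of the rows under the best kernel on the columns.

*Is there any matrix on which a further measure could do better?* The usual minimax lower bounds do not settle this, as they concern only the hardest matrices of a given complexity. Nor can information theory settle it. All these measures ignore the order and signs of the rows and columns, and there are so few such rearrangements of one matrix that an exponential-time learner copes with them easily. Any obstacle has to be computational.

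We show that, for regret, the sequence ends at the perceptronic complexity. We turn that complexity into a norm and give an efficient algorithm whose regret is governed by the norm, up to a doubly logarithmic factor. We then prove a matching conditional lower bound for the blow-ups of every fixed matrix. The link between the two is that the norm is exactly a Rademacher complexity in which the signs need only be uncorrelated.

The strongest efficient regret bounds that we know of are those of Hazan et al. (2012) and their logarithm-free versions by Christiano (2014) and Moridomi et al. (2018), which Liu et al. (2020) extended to side information. Our bound is never more than a doubly logarithmic factor above these, and is sometimes polynomially below them. The closest lower bound is that of Awasthi et al. (2015), who use planted subgraph assumptions to determine how the efficient regret of local learning depends on the number of labels. Their result concerns worst-case payoffs, whereas ours gives the value for each matrix.

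We borrow several ideas. Assigning each trial to its row or its column, and to a level, comes from Pasteris (2023). The log-determinant regulariser is that of Christiano (2014) and Moridomi et al. (2018). Adding and clipping predictions follow Cutkosky (2019) and Cutkosky and Orabona (2018). Turning a learner into a refutation algorithm is the method of Daniely et al. (2014).

Section 2 fixes notation and Section 3 introduces the norm. Section 4 states the upper and lower bounds, Section 5 compares them with earlier bounds, and Section 6 gives examples. The algorithm is in Section 7. Appendix A proves the theorems in the order in which they are stated.

## 2. Definitions

Let $[k]:=\{1,\dots,k\}$. The $i$-th row of a matrix $P$ is $p_i$ and its entries are $p_{i,j}$. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_{\rm tr}$ for the trace norm. The max norm $\|Z\|_{\max}$ is the minimum of $\max_{i,j}\|p_i\|\|q_j\|$ over factorisations $Z=PQ^\top$. The $k\times k$ all-ones matrix is $J_k$.

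A *line* is a row or a column, and $N$ is the number of lines of the matrix under discussion. We read $\ln\ln N$ as $\max\{1,\ln\ln N\}$. An algorithm is *efficient* if it runs in time polynomial in $N$ and the number of trials.

Given $\lambda\in\mathbb N$, a *split* is the pair $(L,R)$ of lower and upper halves of a dyadic subinterval of $\{0,\dots,2^\lambda-1\}$ of length at least two. Each pair $x<y$ lies in $L\times R$ for exactly one split. Splits come in $\lambda$ sizes, and splits of the same size are disjoint.

## 3. The Perceptronic Norm

For $Z\in\mathbb R^{m\times n}$ define
$$\pi(Z):=\min\{\|P\|_F \mid Z=PQ^\top,\ \|q_j\|\le1\text{ for all }j\},\qquad \nu(Z):=\max\{\pi(Z),\pi(Z^\top)\}.$$
We call $\nu$ the *perceptronic norm*. A learner that is given the optimal kernel $QQ^\top$ and runs gradient descent on each row has regret $\pi(Z)\sqrt T$. The one-sided quantity $\pi$ is a classical factorisation norm, which also appears in differential privacy (Edmonds et al., 2020).

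A *double factorisation* of $Z$ is a pair $Z=PQ^\top=P'Q'^\top$ with $\|q_j\|\le1$ and $\|p'_i\|\le1$ for all $i,j$. It gives row $i$ the *weight* $a_i:=\|p_i\|^2$ and column $j$ the weight $a_j:=\|q'_j\|^2$. There is always one in which the row weights and the column weights each sum to at most $\nu(Z)^2$.

We now give an equivalent formulation. A *probe* of length $K$ consists of columns $b_1,\dots,b_K\in[n]$, possibly repeated, and a random pair $(r,\xi)\in[m]\times\{-1,1\}^K$. We require that $r$ is uniform and that $\mathbb E[\xi_s\xi_t]=0$ for $s\ne t$. The row $r$ may depend on the signs $\xi$.

**Theorem 1** *For all $Z\in\mathbb R^{m\times n}$ we have*
$$\pi(Z)=\sup_{\text{probes}}\ \sqrt{\frac mK}\ \mathbb E\sum_{t\in[K]}\xi_t\,z_{r,b_t}.$$

In particular $\pi$ and $\nu$ satisfy the triangle inequality.

For a sign matrix $U$, the perceptronic complexity $\tau(U)$ is the minimum of $\sum_i\max_j(p_i\cdot q_j)^{-2}$ over unit vectors with $u_{i,j}\,p_i\cdot q_j>0$ (Pasteris, 2023, Theorem 1). Write $\kappa(U):=\tau(U)+\tau(U^\top)$. We say that $Z$ *represents* $U$ if $u_{i,j}z_{i,j}\ge1$ for all $i,j$.

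**Theorem 2** *With the minima taken over all $Z$ that represent $U$, we have $\tau(U)=\min\pi(Z)^2$ and*
$$\kappa(U)/2\ \le\ \min\nu(Z)^2\ \in\ \mathcal O\big(\kappa(U)(\ln\ln N)^2\big).$$

## 4. Online Matrix Prediction

We use the protocol of Hazan et al. (2012). The horizon $T$ is known, and on trial $t$:

1. The learner receives $(i_t,j_t)\in[m]\times[n]$.
2. It predicts $w_t\in[-1,1]$.
3. It receives a convex $1$-Lipschitz loss $\ell_t:[-1,1]\to\mathbb R$.

The regret against $Z\in[-1,1]^{m\times n}$ is $\mathcal R(Z):=\sum_t\big(\ell_t(w_t)-\ell_t(z_{i_t,j_t})\big)$.

**Theorem 3** *There is an efficient deterministic algorithm such that, simultaneously for all $Z\in[-1,1]^{m\times n}$,*
$$\mathcal R(Z)\in\mathcal O\big((1+\nu(Z))\sqrt T\,\ln\ln N\big).$$

Polynomial time has no meaning for a single finite matrix, so for the lower bound we let the matrix grow by duplication. Let $\mathcal C_k(Z)$ be the set of $km\times kn$ matrices obtained from $Z\otimes J_k$ by permuting and negating rows and columns. Every member has perceptronic norm $\sqrt k\,\nu(Z)$. Indeed, duplicating a factorisation gives one inequality, and restricting a factorisation to the cheapest of the $k$ copies of the rows gives the other.

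Our hardness assumption concerns a predicate $\Pi\subseteq\{-1,1\}^K$. A *constraint* on $k$ variables consists of indices $j_1,\dots,j_K\in[k]$ and signs $y_1,\dots,y_K$. An assignment $s\in\{-1,1\}^k$ satisfies it if $(y_1s_{j_1},\dots,y_Ks_{j_K})\in\Pi$. An *instance of density* $\Delta$ is a list of $\lfloor\Delta k\rfloor$ constraints. In a *random* instance all indices and signs are independent and uniform.

**Hypothesis** *Suppose that $\Pi$ contains the support of a distribution whose coordinates are unbiased and pairwise independent. Let $\Delta,\delta>0$ be constants. Then no randomised polynomial-time algorithm does both of the following on instances of density $\Delta$, for all large $k$:*

- *It accepts, with probability at least $3/4$, each instance in which a $1-\delta$ fraction of the constraints can be satisfied.*
- *It accepts a random instance with probability at most $1/4$.*

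This is the pairwise-independent case of the hypothesis of Barak et al. (2013), stated for randomised algorithms. That hypothesis generalises the one of Feige (2002). Kothari et al. (2017) prove the corresponding lower bound for sum-of-squares refutations of degree $\Omega(k)$.

**Theorem 4** *Fix any non-zero $Z\in[-1,1]^{m\times n}$.*

*(a) An efficient algorithm has regret $\mathcal O\big(\nu(Z)\sqrt{kT}\,\ln\ln(m+n)\big)$ against every member of $\mathcal C_k(Z)$. If it is told in advance how often each line will occur, its regret is $\mathcal O(\nu(Z)\sqrt{kT})$. The hidden constants are absolute.*

*(b) Assume the Hypothesis and let $\varepsilon\in(0,1)$. No efficient algorithm guarantees, for all $k$ and $T$, expected regret at most*
$$(1-\varepsilon)\,\nu(Z)\sqrt{kT}$$
*against every member of $\mathcal C_k(Z)$. This holds even if the algorithm is randomised, is designed for $Z$, and is shown all the pairs $(i_t,j_t)$ in advance.*

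This answers our question in the following sense. Let $f$ be any complexity measure that is unchanged by permuting and negating lines and satisfies $f(Z\otimes J_k)\le\sqrt k f(Z)$. The measures behind the max-norm and decomposability bounds both have these properties. If an efficient algorithm has regret $f(Z)\sqrt T$ against all $Z$, then the Hypothesis forces $f(Z)\ge\nu(Z)$ *for every* $Z$.

Our algorithm also applies to the binary protocol, in which we predict a label $y_t\in\{-1,1\}$ and count the number $\mathcal M$ of mistakes.

**Theorem 5** *There is an efficient algorithm such that, for all label sequences and all $Z\in\mathbb R^{m\times n}$,*
$$\mathcal M\le\sum_t\max\{0,1-y_tz_{i_t,j_t}\}+\mathcal O\big(\nu(Z)\sqrt{\mathcal M}\,\ln\ln N\big).$$
*If the labels are entries of a sign matrix $U$ then $\mathcal M\in\mathcal O(\kappa(U)(\ln\ln N)^4)$.*

The corresponding bound of Pasteris (2023) is $\mathcal O(\kappa(U)\ln N)$.

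## 5. Analysing the Improvement

A matrix $Z$ is $(\tilde\beta,\tilde\tau)$-decomposable if $\begin{pmatrix}0&Z\\Z^\top&0\end{pmatrix}=A-B$ for positive semidefinite $A,B$ with diagonal entries at most $\tilde\beta$ and $\operatorname{Tr}A+\operatorname{Tr}B\le\tilde\tau$. Let $b(Z)$ be the least possible value of $\tilde\beta\tilde\tau$. With the best tuning, Hazan et al. (2012) obtain regret $\mathcal O(\sqrt{b(Z)T\ln N})$ and Moridomi et al. (2018) obtain $\mathcal O(\sqrt{b(Z)T})$.

For a sign matrix $U$, let $h(U)$ be the minimum of
$$\|P\|_F^2\max_j\|q_j\|^2+\|Q\|_F^2\max_i\|p_i\|^2$$
over all $PQ^\top$ that represent $U$. Pasteris (2023) showed that $h(U)$ governs the mistake bound derived from decomposability. He constructed matrices with $h(U)\in\Omega(\kappa(U)^{5/4})$ and left open whether the exponent can be increased. Part (c) below shows that it cannot.

**Theorem 6**

*(a) For all $Z$ we have $\nu(Z)^2\le2b(Z)$.*

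*(b) For infinitely many $N$ there is a matrix $Z$ with entries in $[-1,1]$, $\nu(Z)^2\le N$ and $b(Z)\in\Omega(N^{5/4})$.*

*(c) For all sign matrices $U$ we have $h(U)\le9\sqrt N\,\kappa(U)^{3/4}\le9\,\kappa(U)^{5/4}$.*

## 6. Examples

### 6.1. The Spectral Model

Suppose that all we know about a bounded matrix is that its singular values decay.

**Theorem 7** *If $Z\in[-1,1]^{m\times n}$ has singular values $\sigma_1,\sigma_2,\dots$ then*
$$\nu(Z)^2\le2\sum_l\min\{\sigma_l^2,\max\{m,n\}\}.$$

So the algorithm of Theorem 3 adapts to the whole spectrum, whatever the order of the entries. Take $m=n$ and $p\in(0,2]$, and consider the matrices with entries in $[-1,1]$ and $\sum_l\sigma_l^p\le S$. Since $\min\{\sigma^2,n\}\le\sigma^pn^{1-p/2}$, the regret against this class, for $S\ge1$, is
$$\mathcal O\big(\sqrt{S\,n^{1-p/2}\,T}\,\ln\ln n\big).$$
For $p=1$ this is the trace-norm rate of Hazan et al. (2012). For $p<1$ the class is not convex, and Ledent and Alves (2024) obtained the same rate, with logarithmic factors, as a batch generalisation bound.

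Here optimality needs no hypothesis. If $S=rn^{p/2}$ with $r\in[n]$, then by concavity the class contains every sign pattern on the first $r$ rows, padded with zeros. Querying these $rn$ entries equally often with random linear losses forces regret $\Omega(\sqrt{rnT})$ for $T\ge rn$.

### 6.2. The Block Model

The class $\mathcal C_k(Z)$ models users and items that have hidden types and hidden polarities, with a known table $Z$ of affinities between types. If $Z$ is $q\times q$, the class has at most $(2q)^{2kq}$ members. Exponential weights therefore achieves regret $\mathcal O(\sqrt{kTq\ln q})$ in exponential time.

A Hadamard table has $\nu(Z)=q$, since $\|Z\|_{\rm tr}/\sqrt q\le\nu(Z)\le\|Z\|_F$. Under the Hypothesis, efficiency then costs a factor of $\Omega(\sqrt{q/\ln q})$. The identity table has $\nu(Z)=\sqrt q$, and is learnt efficiently with regret $\mathcal O(\sqrt{kTq}\,\ln\ln q)$.

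## 7. Algorithm

We work in a linear game. On each trial the algorithm receives $(i_t,j_t)$, outputs $h_t\in\mathbb R$, and then receives $y_t\in[-1,1]$.

The building block runs a perceptron on each row while learning their shared kernel $W$. It has a parameter $d\in\mathbb N$ and assumes that no row occurs more than $d$ times. Let $\omega(c):=1-c/(2d)$, and define
$$\Phi(A):=\max\big\{\operatorname{Tr}(AW)+50d\,(\ln\det W-\operatorname{Tr}W+n)\ \big|\ W\succ0,\ w_{j,j}\le2\text{ for all }j\in[n]\big\}.$$

**KLP$(d)$** (Kernel Learning Perceptron)

1. For all $i\in[m]$ set $x_i\leftarrow0\in\mathbb R^n$ and $c_i\leftarrow0$.
2. On receiving $(i,j)$:
   - (a) Let $W$ attain $\Phi(A)$, where $A:=\sum_{i'}\omega(c_{i'})x_{i'}x_{i'}^\top$.
   - (b) Output $\omega(c_i+1)\,x_i^\top We_j$, computed to within $1/2$.
   - (c) Receive $y$. Set $x_i\leftarrow x_i+ye_j$ and $c_i\leftarrow c_i+1$.

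Step (a) is a determinant maximisation problem with a strongly concave objective. The required accuracy is therefore reached in polynomial time (Vandenberghe et al., 1998).

A row with a long vector $x_i$ can move the kernel a long way in one trial. The slow decay of its coefficient $\omega(c_i)$ pays for this movement, which is why the next bound places no limit on the length of any $p_i$.

**Theorem 8** *Suppose that KLP$(d)$ is run for $S$ trials and no row occurs more than $d$ times. For all $P,Q$ with $\|q_j\|\le1$ for all $j$, we have*
$$\sum_{t\in[S]}y_t(p_{i_t}\cdot q_{j_t}-h_t)\le\|P\|_F^2+25d\|Q\|_F^2+2S.$$

The full algorithm takes the horizon $T$ and a parameter $s\in[2,N]$. It keeps *row instances* of KLP, and *column instances*, which run on the transposed matrix.

**PNMP$(T,s)$** (Perceptronic Norm Matrix Prediction)

1. Define $d_l:=2^l\lceil T/N\rceil$ and $\lambda:=\lceil\log_2(1+\lceil\log_2s\rceil)\rceil$. For each of the two sides, create:
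   - (a) for each $l\in\{0,\dots,\lceil\log_2N\rceil\}$, a *base instance* KLP$(d_l)$;
   - (b) for each split $(L,R)$, a *split instance* KLP$(d_{\max L})$.
2. On trial $t$:
   - (a) Count the occurrences so far of $i_t$ and of $j_t$, including this trial. The line with the smaller count is the *owner*, with ties going to the row.
   - (b) The *level* $l_t$ is the least $l$ such that the owner's count is at most $d_l$.
   - (c) On the owner's side, pass the trial to base instance $l_t$ and to every split instance with $l_t\in L$.
   - (d) Output the sum $h_t$ of their outputs, then pass $y_t$ to each of them.

If the final counts are known in advance, we use them in steps (a) and (b) and omit the split instances.

Base instance $l$ is responsible for the entries at which one of the two lines has weight at most $d_l$. At the remaining entries both lines are heavy, but the owner has not yet been seen often. The split instances share out these entries so that each trial and each weight is charged at most $\lambda$ times.

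**Theorem 9** *Let $Z$ have a double factorisation in which the row weights and the column weights each sum to at most $T$, and every weight is at most $sT/N$. On any sequence of at most $T$ trials, PNMP$(T,s)$ satisfies*
$$\sum_ty_t(z_{i_t,j_t}-h_t)\le800(\lambda+1)T.$$
*With known counts, the right-hand side can be replaced by $279T$.*

For $s=N$ the conditions hold whenever $\nu(Z)\le\sqrt T$.

## 8. Conclusion

We extended the perceptronic complexity to a norm, attained the corresponding regret efficiently, and showed that under a random constraint satisfaction hypothesis it cannot be beaten on the blow-ups of any matrix. Three questions remain open:

- Is the factor $\ln\ln N$ needed when the counts are unknown?
- Theorem 4(b) fixes $Z$ and lets $k$ grow. Does it persist, under a comparable hypothesis, when $k$ is only polynomial in the size of $Z$?
- Our hard sequences are noisy, so they give no lower bound for the noise-free binary protocol. For which sign matrices is $\kappa(U)$ optimal there?

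## Appendix A. Proofs

The proofs of Theorems 3, 4 and 5 use Theorem 9, whose proof depends only on Theorem 8.

### A.1. Proof of Theorem 1

We may assume that $Z\neq0$.

**Lemma 10** *There is a probability vector $\mu\in\mathbb R^n$ with $\|Z\operatorname{diag}(\mu)^{1/2}\|_{\rm tr}\ge\pi(Z)$.*

**Proof** This is a standard duality, which we prove for completeness. Taking $Q=W^{1/2}$ and $P=ZW^{-1/2}$ shows that $\pi(Z)^2$ is at most the infimum of $\operatorname{Tr}(ZW^{-1}Z^\top)$ over $W\succ0$ with all $w_{j,j}\le1$. This problem is convex and strictly feasible. Hence there is a diagonal $\Lambda\succeq0$ with
$$\pi(Z)^2\le\inf_{W\succ0}\big(\operatorname{Tr}(ZW^{-1}Z^\top)+\operatorname{Tr}(\Lambda W)\big)-\operatorname{Tr}\Lambda .$$

Suppose that $\Lambda\succ0$. Let $Y:=(\Lambda^{1/2}Z^\top Z\Lambda^{1/2})^{1/2}$ and $W:=\Lambda^{-1/2}(Y+\eta I)\Lambda^{-1/2}$. Letting $\eta\downarrow0$ bounds the infimum by $2\operatorname{Tr}Y=2\|Z\Lambda^{1/2}\|_{\rm tr}$. The infimum is monotone in $\Lambda$, so by continuity of the trace norm this bound also holds for singular $\Lambda$.

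Write $\Lambda=\theta\operatorname{diag}(\mu)$ with $\theta\ge0$, and let $x:=\|Z\operatorname{diag}(\mu)^{1/2}\|_{\rm tr}$. Then $\pi(Z)^2\le2\sqrt\theta\,x-\theta\le x^2$. ■

Let $Z=PQ^\top$ attain $\pi(Z)$. In any probe the signs are uncorrelated, so $\mathbb E\|\sum_t\xi_tq_{b_t}\|^2\le K$. By Cauchy–Schwarz,
$$\mathbb E\sum_t\xi_tz_{r,b_t}=\mathbb E\Big[p_r\cdot\sum_t\xi_tq_{b_t}\Big]\le\pi(Z)\sqrt{K/m}.$$

For the converse fix $\eta\in(0,1)$. By Lemma 10 and continuity, there is a probability vector $\mu$ with positive rational entries such that $\|Z\operatorname{diag}(\mu)^{1/2}\|_{\rm tr}\ge(1-\eta)\pi(Z)$. Choose $O\in\mathbb R^{m\times n}$ of operator norm at most one such that $\sum_{i,b}o_{i,b}z_{i,b}\sqrt{\mu_b}$ equals this trace norm. Draw $r\in[m]$ and $\zeta\in\{-1,1\}^n$ uniformly and independently, and set
$$x:=\sqrt m\,o_r+(I-O^\top O)^{1/2}\zeta .$$
Then $x$ is bounded and $\mathbb E[xx^\top]=I$.

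Choose $K$ so that every $K_b:=\mu_bK$ is an integer with $K_b\ge2$, with $(1-\eta)^2K_b+1\le K_b$, and with $|x_b|\le\sqrt{K_b}$ always. The probe uses column $b$ exactly $K_b$ times.

Given $(r,\zeta)$, draw independently for each $b$ a number $S_b\in\{-K_b,-K_b+2,\dots,K_b\}$ with conditional mean $(1-\eta)\sqrt{K_b}\,x_b$. Unbiased rounding to the two nearest values gives $\mathbb ES_b^2\le(1-\eta)^2K_b+1\le K_b$. Unbiased rounding to $\pm K_b$ gives $\mathbb ES_b^2=K_b^2\ge K_b$. We use the mixture of the two for which $\mathbb ES_b^2=K_b$. Finally, choose the $K_b$ signs of column $b$ uniformly among those with sum $S_b$.

Two signs of the same column have product expectation $(\mathbb ES_b^2-K_b)/(K_b(K_b-1))=0$. Two signs of different columns $b,b'$ have product expectation proportional to $\mathbb E[x_bx_{b'}]=0$. So this is a probe, and
$$\mathbb E\sum_bS_bz_{r,b}=(1-\eta)\sqrt{K/m}\sum_{i,b}o_{i,b}z_{i,b}\sqrt{\mu_b}\ge(1-\eta)^2\pi(Z)\sqrt{K/m}.$$
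Letting $\eta\downarrow0$ completes the proof. ■

### A.2. Proof of Theorem 2

Given unit vectors as in the definition of $\tau(U)$, dividing each $p_i$ by $\min_j|p_i\cdot q_j|$ yields a matrix that represents $U$. Conversely, suppose that $PQ^\top$ represents $U$ and $\|q_j\|\le1$. Normalising all the vectors leaves row $i$ with margin at least $1/\|p_i\|$. Hence $\tau(U)=\min\pi(Z)^2$, which also gives the lower bound on $\min\nu(Z)^2$.

For the upper bound, let $PQ^\top$ and $P'Q'^\top$ be two matrices that represent $U$, with
$$\|q_j\|\le1,\quad\|p'_i\|\le1,\quad\|P\|_F^2=\tau(U),\quad\|Q'\|_F^2=\tau(U^\top).\tag{1}$$
Put $a_i:=\|p_i\|^2$ and $a_j:=\|q'_j\|^2$. These sum to $\kappa:=\kappa(U)$. Let $d_l:=2^l\kappa/N$, and for each line $v$ let $g(v)$ be the least $l\ge0$ with $a_v\le d_l$. Then $\sum_vd_{g(v)}\le3\kappa$, and all $g(v)<2^\lambda$ for some $\lambda\in\mathcal O(\ln\ln N)$.

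Let $Y$ equal $PQ^\top$ where $g(i)\le g(j)$, and let $Y'$ equal $P'Q'^\top$ where $g(i)>g(j)$. Both are zero elsewhere. Then $Y+Y'$ represents $U$.

Call a set of entries *block-diagonal* if it is a union of rectangles, no two of which share a line. A factorisation can be restricted to such a set without lengthening any vector, by placing different rectangles in orthogonal subspaces.

The set $\{g(i)\le g(j)\}$ is a disjoint union of $\lambda+1$ block-diagonal sets: one where $g(i)=g(j)$, and one for each size of split. Hence $\pi(Y)\le(\lambda+1)\sqrt\kappa$.

The same set is also the disjoint union, over $c\ge0$, of the block-diagonal sets $\{g(j)-g(i)=c\}$. On the $c$-th of these we use the vectors $p_i/\sqrt{d_{g(i)}}$ and $\sqrt{2^{-c}d_{g(j)}}\,q_j$, whose inner product is $p_i\cdot q_j$. The row vectors have length at most one, so
$$\pi(Y^\top)\le\sum_{c\ge0}\sqrt{2^{-c}\cdot3\kappa}\le6\sqrt\kappa .$$

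The same arguments apply to $Y'$ with rows and columns exchanged. Thus $\nu(Y+Y')\le(\lambda+7)\sqrt\kappa$. ■

### A.3. Proof of Theorem 3

First fix a radius $B>0$ and run PNMP$(T,N)$. Let $\hat w_t:=Bh_t/\sqrt T$ and predict the point $w_t$ of $[-1,1]$ nearest to $\hat w_t$. Let $g_t\in[-1,1]$ be a subgradient of $\ell_t$ at $w_t$. Feed back $y_t:=0$ if $|\hat w_t|>1$ and $g_t\hat w_t<0$, and $y_t:=-g_t$ otherwise.

For all $z\in[-1,1]$ we have
$$\ell_t(w_t)-\ell_t(z)\le g_t(w_t-z)\le y_t(z-\hat w_t).$$
In the first case this holds because the middle term is at most zero. In the second it holds because $g_tw_t\le g_t\hat w_t$.

If $\nu(Z)\le B$, applying Theorem 9 to $\sqrt T\,Z/B$ now gives
$$\mathcal R(Z)\le800(\lambda+1)B\sqrt T.\tag{2}$$

Every $Z\in[-1,1]^{m\times n}$ has $\nu(Z)\le\|Z\|_F\le N$. Run one copy for each $B\in\{1,2,4,\dots,2^{\lceil\log_2N\rceil}\}$, and combine the predictions with the exponentially weighted average forecaster (Cesa-Bianchi and Lugosi, 2006). With $\mathcal O(\ln N)$ experts this adds $\mathcal O(\sqrt{T\ln\ln N})$ to the regret. One of the radii satisfies $\nu(Z)\le B\le1+2\nu(Z)$, and $\lambda\in\mathcal O(\ln\ln N)$. ■

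### A.4. Proof of Theorem 4

**Part (a).** Let $B:=\sqrt k\,\nu(Z)$ and $N=k(m+n)$. Take an optimal double factorisation of $Z$, and duplicate, permute and negate its vectors. This gives a double factorisation of any chosen member of $\mathcal C_k(Z)$, with every weight at most $\nu(Z)^2$.

After scaling the matrix by $\sqrt T/B$, the weights on each side sum to at most $T$, and each is at most $T/k=(m+n)T/N$. So Equation (2) holds with $s:=m+n$. With known counts, the same argument gives regret at most $279B\sqrt T$.

**Part (b).** By transposing if necessary, assume that $\nu(Z)=\pi(Z)$. Suppose that an efficient learner has the stated regret. We construct a predicate and a test that contradict the Hypothesis.

*The predicate.* By Theorem 1 there is a probe, with columns $b_1,\dots,b_K$, such that
$$v:=\mathbb E\sum_t\xi_tz_{r,b_t}\ge(1-\varepsilon/3)\,\nu(Z)\sqrt{K/m}.$$
For these columns, the admissible distributions of $(r,\xi)$ form a polytope defined by rational constraints. Since $v$ is linear on this polytope, we may take the distribution to be a vertex, which is rational. It is then the uniform distribution on some list $(r^1,\xi^1),\dots,(r^D,\xi^D)$, possibly with repeats. Each row of $Z$ occurs $D/m$ times in this list.

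Let $\Pi\subseteq\{-1,1\}^{DK}$ consist of all vectors
$$\big(\sigma_1\xi^{\phi(1)},\dots,\sigma_D\xi^{\phi(D)}\big),$$
where $\phi$ is a permutation of $[D]$ and $\sigma\in\{-1,1\}^D$. Choose $\phi$ and $\sigma$ uniformly. The signs $\sigma$ make every coordinate unbiased, and make coordinates in different blocks uncorrelated. Coordinates in the same block are uncorrelated by the definition of a probe. Unbiased, uncorrelated signs are pairwise independent, so the Hypothesis applies to $\Pi$.

Let $\Delta:=m/D$, and choose $\delta>0$ small enough that
$$v-2\delta K\ge(1-\varepsilon/2)\,\nu(Z)\sqrt{K/m}.$$
None of $\Pi$, $\Delta$ and $\delta$ depends on $k$.

*The trials.* Take an instance with $k$ variables and $C:=\lfloor\Delta k\rfloor$ constraints. Index the $kn$ columns by $[n]\times[k]$. Give each block of each constraint its own row, which is possible since $CD\le km$.

Suppose that position $t\in[K]$ of a block has variable $j$ and sign $y$. We create a trial at that block's row and at column $(b_t,j)$, with loss $w\mapsto-yw$. There are $T:=CDK$ trials in total. The *gain* of a learner or a matrix is minus its total loss.

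Run the learner $T$ times independently on this sequence, and let $\Gamma$ be the average gain. The test accepts if $\Gamma\ge4\sqrt T$. It runs in polynomial time.

*Random instances.* Each sign is uniform, and is independent of all the pairs, the earlier signs and the learner's coins. So $\Gamma$ is a sum of $T$ martingale differences, each bounded by one. Thus $\mathbb E\Gamma^2\le T$, and the test accepts with probability at most $1/16$.

*Nearly satisfiable instances.* Let $s$ satisfy a $1-\delta$ fraction of the constraints. We define $Z^*\in\mathcal C_k(Z)$ by giving every line a type and a sign:

- Column $(b,j)$ has type $b$ and sign $s_j$.
- For a satisfied constraint, take $\phi,\sigma$ witnessing membership of $\Pi$. The row of its block $c$ has type $r^{\phi(c)}$ and sign $\sigma_c$.
- For a violated constraint, the row of block $c$ has type $r^c$ and sign $1$.

Each row type has now been used $CD/m\le k$ times. We fill the unused rows so that each type occurs exactly $k$ times.

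At position $t$ of block $c$ of a satisfied constraint we have $ys_j=\sigma_c\xi^{\phi(c)}_t$. The gain of $Z^*$ on that trial is therefore
$$y\,\sigma_cs_j\,z_{r^{\phi(c)},b_t}=\xi_t^{\phi(c)}z_{r^{\phi(c)},b_t}.$$
So a satisfied constraint contributes exactly $Dv\le DK$, and a violated one contributes at least $-DK$. The total gain of $Z^*$ is at least
$$CD(v-2\delta K)\ge(1-\varepsilon/2)\,\nu(Z)\sqrt{CD/m}\,\sqrt T .$$

Since $CD/m\ge k-D/m$, the assumed regret bound gives
$$\mathbb E\Gamma\ge(\varepsilon/2-o(1))\,\nu(Z)\sqrt{kT}\ge8\sqrt T$$
for all large $k$. Each run has gain in $[-T,T]$, so $\Gamma$ has variance at most $T$. By Chebyshev's inequality the test accepts with probability at least $15/16$. This contradicts the Hypothesis. ■

### A.5. Proof of Theorem 5

Run PNMP$(T,N)$ in epochs with $T=1,2,4,\dots$, predicting the sign of $h_t$. A trial without a mistake is discarded and leaves the state, including the counts, unchanged. An epoch ends after $T$ mistakes.

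On every mistake we have $y_th_t\le0$. For $Z\ne0$, apply Theorem 9 to $\sqrt T\,Z/\nu(Z)$. It shows that the sum of $y_tz_{i_t,j_t}$ over the mistakes of an epoch is at most $800(\lambda+1)\nu(Z)\sqrt T$. This bound is trivial for $Z=0$.

Every epoch that contains a mistake has $T\le\mathcal M$, so these bounds sum to $\mathcal O(\nu(Z)\sqrt{\mathcal M}\ln\ln N)$. The first claim follows from $1\le\max\{0,1-yz\}+yz$. For the second, take the matrix given by Theorem 2, whose hinge loss is zero. ■

### A.6. Proof of Theorem 6

**Part (a).** Given a decomposition, write $A$ and $B$ as the Gram matrices of vectors $f_v$ and $f'_v$, indexed by lines. Then $z_{i,j}=(f_i,f'_i)\cdot(f_j,-f'_j)$. These vectors have squared lengths at most $2\tilde\beta$, and their squared lengths sum to at most $\tilde\tau$. Rescaling either side into the unit ball gives $\nu(Z)^2\le2\tilde\beta\tilde\tau$.

**Part (b).** The same factorisation gives $\|Z\|_{\max}\le2\tilde\beta$. Also $\tilde\tau\ge\|A-B\|_{\rm tr}=2\|Z\|_{\rm tr}$. Hence $b(Z)\ge\|Z\|_{\max}\|Z\|_{\rm tr}$.

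We adapt the example of Pasteris (2023). Let $Z$ be block-diagonal, with a $q\times q$ Hadamard block $H$ and a block $J_{q^2}$, so that $N=2(q+q^2)$. Factorising the two blocks in orthogonal subspaces gives $\nu(Z)^2\le2q^2\le N$. On the other hand $\|Z\|_{\max}\ge\|H\|_{\rm tr}/q=\sqrt q$ and $\|Z\|_{\rm tr}\ge q^2$. So $b(Z)\ge q^{5/2}$.

**Part (c).** Take the factorisations in Equation (1) and their weights. Every $a_v\ge1$, so $\kappa\ge N$. The vectors
$$f_i:=(p_i/\sqrt{a_i},\,p'_i)/\sqrt2,\qquad f_j:=(q_j,\,q'_j/\sqrt{a_j})/\sqrt2$$
have length at most one and satisfy $u_{i,j}f_i\cdot f_j\ge1/(2\sqrt{\min\{a_i,a_j\}})$.

Let $x_v:=2\min\{\sqrt{a_v},\kappa^{1/4}\}$, and tensor $f_v$ with the indicator function of $[0,x_v]$. The new vectors have squared lengths at most $x_v$ and inner products $\min\{x_i,x_j\}f_i\cdot f_j$. These inner products all have the correct sign. They have magnitude at least one unless both lines are *heavy*, meaning that their weights exceed $\sqrt\kappa$.

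There are fewer than $\sqrt\kappa$ heavy lines. To each heavy row append $\kappa^{-1/8}$ times the restriction of $u_i$ to the heavy columns. To each heavy column append $\kappa^{1/8}e_j$. Pad the other lines with zeros.

The resulting matrix represents $U$, and line $v$ has squared length at most $3\min\{\sqrt{a_v},\kappa^{1/4}\}$. Therefore
$$h(U)\le9\kappa^{1/4}\sum_v\sqrt{a_v}\le9\sqrt N\kappa^{3/4}\le9\kappa^{5/4}.$$
■

### A.7. Proof of Theorem 7

Let the columns of $E$ be the left singular vectors of $Z$ with $\sigma_l^2>m$, and let $Y:=Z-EE^\top Z$. Then $Z=PQ^\top$, where
$$P:=\begin{pmatrix}\sqrt m\,E&Y\end{pmatrix},\qquad Q:=\begin{pmatrix}Z^\top E/\sqrt m&I\end{pmatrix}.$$
Every column of $Z$ has squared length at most $m$, so $\|q_j\|^2\le2$. Also $\|P\|_F^2=\sum_l\min\{\sigma_l^2,m\}$. Hence $\pi(Z)^2\le2\sum_l\min\{\sigma_l^2,m\}$. Applying this to $Z^\top$ as well gives the result. ■

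### A.8. Proof of Theorem 8

**Lemma 11** *Consider a trial, and let $\bar h$ be the exact value of the quantity in step (b). The trial increases $\Phi(A)$ by at most $2y\bar h+3$.*

**Proof** Write $x:=x_i$, $e:=e_j$ and $\omega:=\omega(c_i+1)\in[1/2,1]$. The matrix $A$ changes by
$$F:=-\frac1{2d}xx^\top+\omega y(xe^\top+ex^\top)+\omega y^2ee^\top .$$
Let $\alpha:=x^\top Wx$ and $G:=W^{1/2}FW^{1/2}$. The entries of $W$ have magnitude at most $2$ and $\|x\|_1\le d$, so $\alpha\le2d^2$. Hence
$$\operatorname{Tr}G\le-\frac\alpha{2d}+2y\bar h+2,\qquad\|G\|_F\le\frac\alpha{2d}+2\sqrt{2\alpha}+2\le\frac5{\sqrt2}\sqrt\alpha+2 .$$
In particular $\|G\|_F\le7d$ and $\|G\|_F^2\le25\alpha+8$.

Let $W'$ be feasible and put $V:=W^{-1/2}W'W^{-1/2}$. By first-order optimality of $W$, the old objective at $W'$ is at most $\Phi(A)-50d(\operatorname{Tr}V-n-\ln\det V)$. Also $\operatorname{Tr}(FW')=\operatorname{Tr}(GV)$. Therefore
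$$\Phi(A+F)-\Phi(A)\le\sup_{V\succ0}\big(\operatorname{Tr}(GV)-50d(\operatorname{Tr}V-n-\ln\det V)\big)=-50d\ln\det\Big(I-\frac G{50d}\Big).$$
Since $-\ln(1-u)\le u+u^2$ for $|u|\le1/2$, this is at most
$$\operatorname{Tr}G+\frac{\|G\|_F^2}{50d}\le-\frac\alpha{2d}+2y\bar h+2+\frac{25\alpha+8}{50d}\le2y\bar h+3 .$$
■

Initially $\Phi(0)=0$. At the end of the run, Lemma 11 gives $\Phi(A)\le2\sum_ty_t\bar h_t+3S$. The matrix $I+QQ^\top$ is feasible and has determinant at least one, and every $\omega(c_i)\ge1/2$. So
$$\Phi(A)\ge\frac12\sum_i\|Q^\top x_i\|^2-50d\|Q\|_F^2 .$$
Combining the two bounds,
$$\sum_ty_t\,p_{i_t}\cdot q_{j_t}=\sum_ip_i\cdot Q^\top x_i\le\|P\|_F^2+\frac14\sum_i\|Q^\top x_i\|^2\le\|P\|_F^2+25d\|Q\|_F^2+\sum_ty_t\bar h_t+\frac32S .$$
The result follows from $|h_t-\bar h_t|\le1/2$. ■

### A.9. Proof of Theorem 9

Let $V$ be the set of lines that occur, and discard the vectors of all other lines. Since $|V|\le\min\{N,2T\}$, we have $d_0|V|\le3T$.

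Let $V_l$ be the set of lines that occur in trials of level $l$, and let $c_v$ be the final count of line $v$. If $l\ge1$ and $v\in V_l$ then $c_v>d_l/2$. Since $\sum_vc_v\le2T$,
$$\sum_ld_l|V_l|\le3T+4\sum_vc_v\le11T.\tag{3}$$

Define the *grade* $g(v)$ as the least $l\ge0$ with $a_v\le d_l$. The bound on the weights gives $g(v)\le2^\lambda-1$. Let $H_l:=\{v\in V\mid g(v)\ge l\}$. Then
$$\sum_ld_l|H_l|\le2\sum_{v\in V}d_{g(v)}\le2\Big(3T+2\sum_va_v\Big)\le14T.\tag{4}$$

For an interval $R$ of integers, let $Z^R$ equal $Z$ on the entries with $\min\{g(i),g(j)\}\in R$, and be zero elsewhere.

**Lemma 12** *Let $R=\{l_1,\dots,l_2\}$. Then $Z^R$ has a factorisation in which the vectors of lines outside $H_{l_1}$ are zero, every column vector has length at most one, and row $i$ has squared length at most $2d_{\min\{g(i),l_2\}}$. The same holds with rows and columns exchanged.*

**Proof** Assign vectors as follows.

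| Grade | Row $i$ | Column $j$ |
|---|---|---|
| below $l_1$ | $0$ | $0$ |
| in $R$ | $\sqrt2\,(p_i,\ 0)$ | $(q_j,\ q'_j/\sqrt{d_{l_2}})/\sqrt2$ |
| above $l_2$ | $\sqrt2\,(0,\ \sqrt{d_{l_2}}\,p'_i)$ | $(q_j,\ 0)/\sqrt2$ |

The inner product is $z_{i,j}$ when the smaller grade lies in $R$, and is zero otherwise. The bounds on the lengths follow from $a_v\le d_{g(v)}$. ■

We compare base instance $l$ with $Z^{\{0,\dots,l\}}$, and split instance $(L,R)$ with $Z^R$. On a trial of level $l$, every grade lies in exactly one of the set $\{0,\dots,l\}$ and the sets $R$ of the splits with $l\in L$. So the comparison entries of the active instances sum to $z_{i_t,j_t}$, while their outputs sum to $h_t$. It therefore suffices to add up the bounds of Theorem 8.

That theorem applies because an instance with parameter $d$ only receives trials on which the owner's count is at most $d$. We bound the contributions in turn.

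- **Base instances.** Restrict the factorisation of Lemma 12 to $V_l$. The first two terms of Theorem 8 then total at most $27d_l|V_l|$. By Equation (3), each side contributes at most $297T$.
- **Split instances.** Since $d_{\max L}\le d_{\min R}$, the first two terms total at most $27\sum_{l\in R}d_l|H_l|$. Each $l$ lies in at most $\lambda$ of the sets $R$. By Equation (4), each side contributes at most $378\lambda T$.
- **The terms $2S$.** Each trial goes to at most $\lambda+1$ instances, so these total at most $2(\lambda+1)T$.

The sum is at most $800(\lambda+1)T$.

Now suppose that the final counts are used. Equation (3) still holds, and each line owns trials at only one level. Compare row instance $l$ with $PQ^\top$, restricted to the rows that own its trials and to the columns in $V_l$. Compare column instance $l$ with $P'Q'^\top$ in the same way. Theorem 8 then gives a total of at most
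$$\sum_va_v+25\sum_ld_l|V_l|+2T\le279T .$$
■
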